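\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diam}{diam}

\title{The power of exact selective tests after forward stepwise with Gaussian noise groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests conditional on the ordered list of groups chosen by forward stepwise, when one group carries the signal and $G$ independent Gaussian groups of the same fixed size carry none. Suppose the error variance is known, AIC chooses the model, the signal-to-noise ratio per observation is fixed, and $G\to\infty$ with at most $n/2$ noise columns. The truncated $\chi$ test of Loftus and Taylor for the signal group in the final model is consistent if $G=o(\sqrt n)$. If $G/\sqrt n\to\infty$, its $p$-value is asymptotically uniform, and so is every exact $p$-value with this conditioning, in the saturated or the selected model. For $G=o(\sqrt n)$ and signals much larger than $\sqrt{\log n}$ standard errors, the test's detection boundary has order $G^2/\sqrt n$ standard errors, and we find the limiting law of the $p$-value on it. We also construct a conservative test, valid in finite samples under the same conditioning, that remains consistent at a fixed signal-to-noise ratio for $G\le n^{2/3}/\log^4 n$.
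\end{abstract}

\section{Introduction}

A stepwise regression usually ends with a table of $p$-values, and these must account for the search that produced the model. \citet{LT} do this for grouped predictors by conditioning on the ordered list of selected groups. Their truncated $\chi$ $p$-value, written $T\chi$, is exact for every design. It is reported for each group in the final model, and AIC or BIC may decide where to stop. They analyze its power for orthogonal groups, where the truncation limits of a group are set by its two neighbors in the list. A strong group that enters first is then significant however many noise groups follow it.

Independent predictors are only nearly orthogonal. How many of them can enter behind a strong group before it stops being significant?

We answer this for one signal group and $G$ independent Gaussian groups of a common fixed size, with unit error variance. Let $\lambda$ be the norm of the signal, $a^2$ the penalty for adding a group, and $N$ the nominal number of noise groups that pass this penalty. We assume that $G$ is at most polynomial in $n$, $a$ is bounded below, $1\ll N\le n^{9/10}$, and $\lambda\gg\sqrt{\log n}$. There is an explicit $\lambda_*\asymp aN^2/\sqrt n$ with the following properties.
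\begin{itemize}
\item If $\lambda\ll\min(\lambda_*,N/a)$, every exact or unbiased test conditional on the ordered list has power tending to its level (Theorem~\ref{thm:exact}).
\item If $\lambda\gg\lambda_*$, then $T\chi\to0$. If $\lambda/\lambda_*$ has a finite positive limit and $a^2N\ll\sqrt n$, then $T\chi$ has an explicit limiting law (Theorem~\ref{thm:limit}).
\item A conservative test with the same conditioning has power tending to one once $\lambda\ge(\log n)^{11}(1+N/\sqrt n)^3$ (Theorem~\ref{thm:cons}).
\end{itemize}
For AIC with $G\asymp\sqrt n$, exact tests therefore need a signal of order $\sqrt n$, while a valid test needs only a power of $\log n$.

\subsection{Example: one strong predictor and AIC}

Take groups of size one. AIC admits about $0.157\,G$ of the noise variables, and
\[
\lambda_*=\frac{\operatorname{erfc}(\sqrt2)}{\pi}\,\frac{G^2}{\sqrt n}\approx0.0145\,\frac{G^2}{\sqrt n}.
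\]
Table~\ref{tab:power} gives the limiting power when $G=o(\sqrt n)$. It rises slowly, with a type II error of order $\lambda_*/\lambda$. When $\sqrt n\ll G\le n/2$, even a predictor that explains $99\%$ of the variance receives an asymptotically uniform $p$-value (Corollary~\ref{cor:aic}).

\begin{table}[ht]
\caption{Limiting power of the $T\chi$ test at level $0.05$, from \eqref{eq:power}.}
\label{tab:power}
\centering
\begin{tabular}{r|rrrrrr}
\hline
$\lambda/\lambda_*$ & 0.5 & 1 & 2 & 5 & 10 & 20\\
Power & 0.09 & 0.16 & 0.31 & 0.58 & 0.75 & 0.86\\
\hline
\end{tabular}
\end{table}

\subsection{Background: the power of conditional tests}

The $T\chi$ test extends the polyhedral tests of \citet{Lee} and \citet{TTLT}, and \citet{Yang} derived confidence bounds from it. \citet{FST} developed the theory of optimal unbiased selective tests. We use their completeness argument, which shows that exactness forces conditioning on the nuisance statistics. \citet{HT} examine the same restriction in inference on a winner.

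It is known that conditioning can be costly. \citet{KL} proved that polyhedral intervals can have infinite expected length. \citet{FTTT} observed that saturated-model tests lose power when strong variables compete to enter, and that selected-model tests can do much better. \citet{SDT} showed by simulation that conditioning on the order of entry loses power, and gave an algorithm that avoids it. \citet{ADM} analyzed the power of the spacing test at the first step of least angle regression.

We know of no earlier detection boundary for final-model tests after a growing number of steps on a nonorthogonal design. The loss found here affects a group with no competitor, and selected-model tests share it. In particular it cannot be repaired by an exact test that drops the conditioning on the residual, a route to more power suggested by \citet[Section~3.1]{LT}.

\subsection{Near ties}

The following heuristic, for AIC with $N\ll\sqrt n$, guides the proofs. Successive noise groups enter with scores about $1/N$ apart, so the closest of the $N$ contests is decided by about $1/N^2$. Moving the signal group's statistic by $\delta$ moves each of these scores by about $\delta/\sqrt n$. The order is therefore preserved only for $|\delta|\lesssim\sqrt n/N^2$. Across so short an interval the log likelihood ratio varies by about $\lambda N^2{}^{-1}\sqrt n=\lambda\sqrt n/N^2$.

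The main difficulty is that every step perturbs all remaining scores by far more than the margins we need to resolve.

\section{Forward stepwise with Gaussian noise groups}

Fix a group size $r\ge1$. Let $X_0$ be a nonrandom $n\times r$ matrix of full rank, with orthonormal basis $U_0$. Let $X_1,\dots,X_G$ be $n\times r$ matrices with independent $N(0,1)$ entries. Independently of them we observe
\[
y\sim N(\mu,I),\qquad \mu=\lambda U_0\theta,\qquad\|\theta\|=1.
\]
The \emph{score} of a group is the square root of the drop in residual sum of squares obtained by adding it. Forward stepwise adds the group with the largest score, and stops when no score exceeds $a=\sqrt{kr}$. AIC has $k=2$ and BIC has $k=\log n$.

Let $f$ and $\bar F$ be the density and survival function of $\chi_r$, and put
\begin{equation}
\psi(x)=G\bar F(x),\quad N=\psi(a),\quad \rho=G^2\int_a^\infty f(x)^2dx,\quad \lambda_*=\frac{\rho}{\sqrt{\pi n}}.
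\end{equation}

\begin{assump}
\label{as}
As $n\to\infty$, we have $\log G=O(\log n)$, $k$ is bounded away from zero, $N\to\infty$, $N\le n^{9/10}$, and $\lambda/\sqrt{\log n}\to\infty$.
\end{assump}

This is in force for all asymptotic statements through Section~\ref{sec:cons}. Write $\ell=\log n$. An event holds \emph{whp} if its probability, over both $X$ and $y$, tends to one. A quantity is \emph{negligible} if it is smaller than every power of $n$. The constants $c,C$ do not depend on $n$, and matrix norms are operator norms.

Since $f(x)/\bar F(x)\asymp x$ away from zero, $a=O(\sqrt\ell)$ and $\rho\asymp aN^2$. Fix $c_0>0$ with $(1+2c_0)N\le(1-c_0)G$. Let $N^+=\lfloor(1+c_0)N\rfloor$ and define $a_-$ by $\psi(a_-)=(1+2c_0)N$. Then $c\le a_-\le a$, and the formula for $f$ gives
\begin{equation}
\label{eq:dens}
Gf(x)\le CaN\exp\{a(a_--x)^+\},\qquad x\ge0.
\end{equation}
In particular, moving a point $x\ge a_-$ by $o(1/a)$ changes $\psi(x)$ by $o(N)$.

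At the outset group $0$ has score $\lambda+O_P(1)$. Whp every other score is at most $C\|y\|\sqrt{\ell/n}=o(\lambda)$. So group $0$ enters first, with margin $(1-o(1))\lambda$. Call this step $0$.

From now on the \emph{path} is the one with group $0$ entered first, continued past the stopping time. Let $g_s$ enter at step $s\ge1$, and let $\Pi_s$ project onto the orthogonal complement of the groups entered before step $s$. A group that has not entered before step $s$ is a \emph{candidate} at that step. For candidates put
\[
U_{h,s}=\Pi_sX_h(X_h^T\Pi_sX_h)^{-1/2},\quad Y_{h,s}=\|U_{h,s}^Ty\|,\quad T_s=\max_hY_{h,s}.
\]
The output is $A=(0,g_1,\dots,g_S)$, where $S+1$ is the first step with $T_s\le a$. The path is a function of the \emph{reduced data} $(\Pi_1y,\Pi_1X_1,\dots,\Pi_1X_G)$.

\subsection{Null hypothesis and exact tests}

Let $E_A$ be the set of outcomes with output $A$. Let $P_A$ and $P_{A\setminus0}$ project onto the columns of the selected groups, with and without group $0$, and put $\tilde P=P_A-P_{A\setminus0}$. The null hypothesis is that $\tilde P$ annihilates the mean. With $T=\|\tilde Py\|$ and $u=\tilde Py/T$, \citet{LT} define
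\[
T\chi=\frac{\int_{M_A\cap[T,\infty)}f}{\int_{M_A}f},\qquad M_A=\{t\ge0:y+(t-T)u\in E_A\}.
\]
Our proofs are unchanged if $E_A$ also records the first rejected group $g_{S+1}$.

\begin{defn}
A test $\phi$ is \emph{exact} at level $\alpha$ if $\EE_\nu[\phi\mid E_A]=\alpha$ for every design, every possible output $A$ containing $0$, and every $\nu\in\col(X_{A\setminus0})$. Here $\EE_\nu$ refers to $y\sim N(\nu,I)$. A $p$-value is exact if rejecting when $p\le\alpha$ is exact for every $\alpha$.
\end{defn}

This requires calibration only at null means inside the selected model. It covers $T\chi$, the truncated $F$ test of \citet{LT}, and exact tests that condition on more, such as signs. By continuity of the power function it covers every selectively unbiased test, in the selected or the saturated model.

\subsection{The path}

\begin{lem}
\label{lem:path}
Whp, for all $1\le j\le i\le s\le N^+$, every candidate $h$ at step $s$ and every candidate $h'\ne h$ at step $j$,
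\begin{align}
Y_{h,s}&\le\ell, & |Y_{h,s}-Y_{h,j}|&\le\ell^3\sqrt{(s-j)/n},\label{eq:drift}\\
\|U_{h',j}^TU_{h,s}\|&\le2\ell/\sqrt n, & \|U_{h,j}^T(\Pi_i-\Pi_s)y\|&\le\ell^3\sqrt{(s-i)/n}.\label{eq:orth}
\end{align}
Moreover $\max_{s\le N^+}|\psi(T_s)-s|=o_P(N)$, and hence $S/N\to1$ in probability.
\end{lem}

\begin{proof}
Suppose that
\begin{equation}
\label{eq:reg}
\bigl|\|\Pi_1y\|^2-n\bigr|\le\ell\sqrt n\quad\text{and}\quad T_j\le\ell\ \text{ for }j<s.
\end{equation}
Then $\|\Pi_jy\|^2$ and the rank of $\Pi_j$ are $n(1+O(n^{-1/11}))$ for $j\le s$. Let $X_*$ be a \emph{fresh} Gaussian group, independent of the path, and put $\Omega_j=X_*^T\Pi_jX_*$. Its scores are $Y_{*,j}=\|\Omega_j^{-1/2}X_*^T\Pi_jy\|$. Except with negligible probability, Gaussian tail bounds give
\begin{gather*}
\Omega_j=n(I+o(1)),\qquad \|\Omega_j-\Omega_s\|\le\ell^2(s-j),\qquad \|X_*^T\Pi_jy\|\le\ell\sqrt n/2,\\
\|X_*^T(\Pi_i-\Pi_s)y\|\le\ell^2\sqrt{s-i},\qquad \|X_*^T\Pi_sU_{h',j}\|\le\ell .
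\end{gather*}
These imply \eqref{eq:drift} and \eqref{eq:orth} for the fresh group. While $h$ is a candidate, the path agrees with the path obtained by deleting $h$, for which $X_h$ is fresh. A union bound and induction on $s$ prove the first assertion.

By rotational invariance, $Y_{*,j}^2/\|\Pi_jy\|^2$ has the Beta law with parameters $r/2$ and $(n-rj-r)/2$. Under \eqref{eq:reg} it follows that
\begin{equation}
\label{eq:beta}
Y_{*,j}\text{ has density }(1+o(1))f,\text{ uniformly on }[0,2\ell].
\end{equation}
The initial scores $Y_{h,1}$ are i.i.d.\ given $y$. So the $s$th largest, $J_s$, satisfies $\psi(J_s)=s+o_P(N)$ uniformly in $s\le N^+$.

No score moves by more than $\eta=\ell^3\sqrt{N^+/n}=o(1/a)$. One of the $s$ initially best groups is a candidate at step $s$, so $T_s\ge J_s-\eta$. If $Y_{g_s,1}>J_s+2\eta$, then all of $g_1,\dots,g_s$ would have initial scores above $J_s$, which is impossible. Thus $|T_s-J_s|\le3\eta$, and \eqref{eq:dens} finishes the proof.
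\end{proof}

We record a consequence. If $h$ comes within $o(1/a)$ of $T_s$ at a step $s\le N$, then
\begin{equation}
\label{eq:soon}
\psi(Y_{h,1})=s+o(N),\quad\text{and $h$ enters by step }s+o(N).
\end{equation}
The second claim holds because $T_{s'}\ge Y_{h,1}-\eta$ as long as $h$ is a candidate.

\subsection{The law of the remaining groups}

A \emph{block} is a set of steps $\cB=(t_1N,t_2N]$ with fixed $0<t_1<t_2<1$. Fix a block and a tolerance $\epsilon=o(1/a)$, possibly zero. A candidate $h\ne g_s$ \emph{ties} at step $s\in\cB$ if $T_s-Y_{h,s}\le\epsilon$. Let $\cF_s$ be generated by $y$ and by the labels and matrices of the groups that have entered or tied by step $s$. The other groups are \emph{hidden}.

Given what has been revealed, the history restricts each hidden group separately. So, given $\cF_{s-1}$, the hidden groups are i.i.d.\ copies of a fresh group conditioned on
\[
B_s=\{Y_{*,j}<T_j-\epsilon1_{\{j\in\cB\}}\text{ for all }j<s\}.
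\]
Let $Q_s(x)$ be the conditional expected number of them with $Y_{h,s}>x$. Let $\cG_s\in\cF_{s-1}$ be the event that \eqref{eq:reg} holds and $|\psi(T_j)-j|\le\delta_nN$ for all $j<s$. Here $\delta_n\to0$ slowly enough that $\cG_{N^+}$ holds whp. On $\cG_s$ we have $T_j\ge a_-$ for $j<s$.

\begin{lem}
\label{lem:law}
Uniformly on $\cG_s$ for $s\le N^+$, the following hold.
\begin{enumerate}
\item[(a)] $\PP(B_s\mid\cF_{s-1})\ge c$, and $-Q_s'(x)\le(1+o(1))Gf(x)$ for $x\le2\ell$.
\item[(b)] For $s\ge2$, with $\tau=T_{s-1}/\sqrt n$ and all $x,v\ge0$,
\[
Q_s(T_{s-1}+\tau(x+v))\le2e^{-xv-v^2/2}\,Q_s(T_{s-1}+\tau x)+\text{a negligible term}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Up to a negligible event, $B_s$ lies between the two events
\[
\{Y_{*,1}<\min_{j<s}T_j\pm(\eta+\epsilon)\}.
\]
Its probability is therefore $1-(s+o(N))/G=(1+o(1))(G-s+1)/G$. There are at most $G-s+1$ hidden groups, so (a) follows from \eqref{eq:beta}.

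For (b) we show that the last increment of a fresh score is nearly Gaussian and independent of its past. Put $j=s-1$ and $\omega=T_j^2/\|\Pi_jy\|^2$. Let $\Pi'$ project onto the part of the range of $\Pi_j$ orthogonal to $y$. Then
\[
\Pi_sy=(1-\omega)\Pi_jy+T_j\sqrt{1-\omega}\,e
\]
for a unit vector $e$ in the range of $\Pi'$.

Let $\Omega'=X_*^T\Pi'X_*$. The frame $O=\Pi'X_*\Omega'^{-1/2}$ is uniformly distributed and independent of $(\Omega',(I-\Pi')X_*)$. This pair determines $Y_{*,1},\dots,Y_{*,j}$ and $z=\Omega_j^{-1/2}X_*^T\Pi_jy$. Multiplying $O^Te$ by an independent $\chi_{n-rj-1}$ variable thus gives $\zeta\sim N(0,I_r)$, independent of $z$ and of those scores. Except with negligible probability, $\Omega'$ and $\Omega_s$ are within $\ell^2$ of $\Omega_j$, and so
\[
Y_{*,s}=\|z+T_jO^Te\|+O(\ell^3/n)=\|z+\tau\zeta\|+O(\tau n^{-1/11}).
\]

Put $\xi=\zeta^Tz/\|z\|$, a standard normal variable independent of the earlier scores. If $Y_{*,j}\ge T_j/2$, expanding the norm gives $Y_{*,s}=Y_{*,j}+\tau\xi+O(\tau n^{-1/11})$. Otherwise both $Y_{*,s}$ and $Y_{*,j}+\tau\xi$ are below $3T_j/4$. Hence, for $x\ge0$ and up to negligible terms, $Q_s(T_j+\tau x)$ lies between the values $\tilde Q(x\pm Cn^{-1/11})$, where
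\[
\tilde Q(x)=\#\{\text{hidden groups}\}\cdot\EE\Bigl[\bar\Phi\Bigl(x+\frac{T_j-Y_{*,j}}{\tau}\Bigr)\Bigm|B_s,\cF_j\Bigr].
\]
On $B_s$ we have $T_j\ge Y_{*,j}$. For $x+v\le\ell$ the claim now follows from the normal tail inequality $\bar\Phi(t+v)\le e^{-tv-v^2/2}\bar\Phi(t)$, the factor $2$ absorbing the shifts. For $x+v>\ell$ its left side is negligible.
\end{proof}

\subsection{Slices through the selection event}

Let $\tilde X=\Pi_1X_{A\setminus0}$ and $\Xi=X_{A\setminus0}^TU_0$. Given the reduced data, $\Xi$ has independent standard normal entries. Put
\[
H=\tilde X(\tilde X^T\tilde X)^{-1}\Xi .
\]
The $r$ columns of $U_0-H$ are linearly independent, lie in $\col(X_A)$, and are orthogonal to $X_{A\setminus0}$. So they span the range of $\tilde P$.

Let $O_{h,s}$ be an orthogonal matrix, chosen from the reduced data, that maps $U_{h,s}^Ty$ to $Y_{h,s}e_1$. Along the observed path, the outcome $y+(U_0-H)\gamma$ gives group $h$ the score
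\begin{equation}
\label{eq:slice}
\|Y_{h,s}e_1-W_{h,s}\gamma/\sqrt n\|,\qquad W_{h,s}=\sqrt n\,O_{h,s}U_{h,s}^TH .
\end{equation}

The singular values of an $m\times p$ standard Gaussian matrix, $p\le m$, lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep{DS}. By a union bound over sets of $N^+$ groups, those of $\tilde X$ are $(1+o(1))\sqrt n$ whp. Given the reduced data, the columns of $\sqrt nH$ are then independent centered Gaussian vectors in $\col(\tilde X)$, with covariance eigenvalues $1+o(1)$. Together with \eqref{eq:orth}, this gives two conditional statements that hold whp.
\begin{enumerate}
\item[(W1)] Each $W_{h,s}$ satisfies $\PP(\|W_{h,s}\|>t)\le Ce^{-ct^2}$.
\item[(W2)] Take a fixed number of distinct noise groups in $A$, each at a step where it is a candidate. The entries of their matrices $W_{h,s}$ are jointly centered Gaussian with covariance $I+o(1)$.
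\end{enumerate}

\section{When exact tests have no power}

\subsection{Existence of near ties}

Put $d=1/(aN)+a/\sqrt n$. The two terms are the spacing of the initial scores and the size of one perturbation.

\begin{lem}
\label{lem:tie}
If $N\ge n^{1/5}$ and $\epsilon N/d\to\infty$, then any fixed block whp contains a step whose two largest scores differ by at most $\epsilon$.
\end{lem}

\begin{proof}
We may assume $\epsilon\le d/\ell$. Consider a step $s\in\cB$ at which $\cG_s$ holds and no tie has yet occurred, so that all candidates are hidden. We have $a\le T_{s-1}\le a+C/a$, and therefore $\tau\le Cd$.

Let $q_s$ and $q_s'$ be the smallest solutions of $Q_s=1$ and $Q_s=1/2$. With conditional probability at least $c$, exactly two scores lie in $(q_s,q_s']$ and the rest lie below. Given this, the two scores are i.i.d. Divide the interval into $\lceil(q_s'-q_s)/\epsilon\rceil$ equal cells. By Cauchy--Schwarz, the chance that they share a cell is at least the reciprocal of the number of cells. So the conditional probability $p_s$ of a tie satisfies
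\begin{equation}
\label{eq:collide}
p_s\ge c\min\{1,\epsilon/(q_s'-q_s)\}.
\end{equation}

Write $q_s=T_{s-1}+\tau x_s$. By Lemma~\ref{lem:law}(b), $Q_s(T_{s-1}+\tau\ell)$ is negligible, so $x_s\le\ell$. The same lemma with $x=x_s^+$ gives
\begin{align}
q_s'-q_s&\le\tau x_s^-+C\tau/(1+x_s^+),\label{eq:spread}\\
\EE[(T_s-T_{s-1})^+\wedge\tau\ell\mid\cF_{s-1}]&\le\tau(x_s^++C).\label{eq:up}
\end{align}
For a constant $K$, call the step \emph{steep} if $\tau x_s<-Kd$. At any other step, \eqref{eq:collide} and \eqref{eq:spread} give $p_s\ge c_K(1+x_s^+)\epsilon/d$.

We next bound the number of steep steps. Let $I_s$ be $T_s-T_{s-1}$ clipped to $[-Kd,\tau\ell]$, and set $I_s=0$ at steps not under consideration. Since $\PP(T_s\le q_s\mid\cF_{s-1})\ge1/4$, \eqref{eq:up} yields
\[
\EE[I_s\mid\cF_{s-1}]\le Cd(1+x_s^+)-\tfrac14Kd\,1_{\{s\text{ steep}\}} .
\]
The martingale part of $\sum I_s$ is $O_P(d\ell\sqrt N)=o_P(dN)$, and whp no increment is clipped from above. So if the block has no tie then, outside an event of vanishing probability, $\sum I_s\ge-C/a\ge-CdN$. Consequently
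\[
K\cdot\#\{\text{steep steps}\}\le CN+C\sum_{s\in\cB}x_s^+,
\]
with $C$ independent of $K$.

Choose $K$ large. Then either $\sum x_s^+\ge N$ or at most half of the steps are steep. In both cases $\sum p_s\ge cN\epsilon/d\to\infty$. Since $1_{\{\text{no tie through }s\}}\exp(\sum_{j\le s}p_j)$ is a supermartingale, the probability of no tie tends to zero.
\end{proof}

\subsection{The width of the slice}

Let $\Gamma$ be the set of $\gamma\in\mathbb R^r$ for which, under \eqref{eq:slice}, each $g_s$ with $s\le S$ scores at least as high at step $s$ as every later member of $A$. These constraints are quadratic, so we must also exclude distant components of $\Gamma$.

\begin{prop}
\label{prop:width}
If $N\ge n^{1/5}$, then $\diam\Gamma=O_P(1/\lambda_*+a/N)$.
\end{prop}

\begin{proof}
The stated order is that of $\sqrt n\,d/N$. It suffices to show that $\Gamma$ lies whp in the ball of radius $3\sqrt{rn}\,\epsilon$ whenever $\epsilon N/d\to\infty$ and $\epsilon\le d$.

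Take $J$ separated blocks with $t_2<1/2$. By Lemma~\ref{lem:tie} each whp contains a tie, and we choose the first in each. By \eqref{eq:soon}, the $2J$ winners and runners-up are distinct members of $A$.

Put $\beta=1/(6\sqrt r)$. For $v\in\{\pm e_1,\dots,\pm e_r\}$ define the nonempty open set
\[
\mathcal O_v=\{(W,W'):\|W\|<\beta<\sigma_{\min}(W'),\ \|W'^Te_1+v\|<\beta\}.
\]
Suppose a chosen tie has scores $Y\ge Y'$ and matrices $(W,W')\in\mathcal O_v$. With $x=\gamma/\sqrt n$, its constraint is
\[
Y^2-Y'^2-2Ye_1^TWx+2Y'e_1^TW'x+\|Wx\|^2-\|W'x\|^2\ge0 .
\]
The quadratic part is nonpositive, $Y-Y'\le\epsilon$, and $Y\le2Y'$. So the constraint implies $v^Tx\le3\epsilon/2+3\beta\|x\|$, whatever the size of $x$. If this holds for all $2r$ choices of $v$, then $\|x\|\le3\sqrt r\epsilon$.

It remains to show that every $\mathcal O_v$ contains one of the $J$ pairs. By (W2) their joint covariance lies between $cI$ and $CI$. We can therefore write them as i.i.d.\ $N(0,cI)$ pairs plus an independent Gaussian remainder. By Markov's inequality, with probability at least $1-C/L^2$, half or more of the remainders have norm at most $L$. Given the remainders, each such pair falls in $\mathcal O_v$ independently, with probability at least $c_L>0$. Let $n\to\infty$, then $J\to\infty$, then $L\to\infty$.
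\end{proof}

\begin{thm}
\label{thm:exact}
Suppose Assumption~\ref{as} holds and $\lambda=o(\min\{\lambda_*,N/a\})$. Then every sequence of exact level $\alpha$ tests has power tending to $\alpha$, and every sequence of exact $p$-values converges in law to $U[0,1]$.

If also $rG\le n/2$, the same holds for any other stopping rule under which, whp, group $0$ enters and is followed by $S\ge N/2$ steps, with $S$ a function of the reduced data.
\end{thm}

\begin{proof}
Since $a\ll\lambda\ll\lambda_*$, we have $N\gg n^{1/4}$. Proposition~\ref{prop:width} gives $\lambda\diam\Gamma\to0$ in probability.

Fix $X$ and an output $A$ beginning with $0$. Conditional on $E_A$, the laws with mean in $\col(X_{A\setminus0})$ form a full exponential family, with complete sufficient statistic $P_{A\setminus0}y$. So an exact test satisfies
\[
\EE_\nu[\phi\mid E_A,P_{A\setminus0}y]=\alpha\quad\text{for }\nu=P_{A\setminus0}\mu .
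\]
Since $\mu=\nu+\tilde P\mu$, the likelihood ratio of $\mu$ to $\nu$ is proportional to $\exp(\mu^T\tilde Py)$.

Let $y'\in E_A$ satisfy $P_{A\setminus0}y'=P_{A\setminus0}y$. Comparisons among members of $A$ depend only on $P_Ay'$, so $\tilde P(y'-y)=(U_0-H)\gamma$ for some $\gamma\in\Gamma$. Then $\mu^T\tilde P(y'-y)=\lambda\theta^T\gamma$. The log likelihood ratio thus varies by at most $\lambda\diam\Gamma$ over the conditioning set. Averaging,
\[
|\EE\phi-\alpha|\le\EE\min\{1,e^{\lambda\diam\Gamma}-1\}+o(1)\to0 .
\]

For the last assertion, Proposition~\ref{prop:width} used only $S\ge N/2$ and covariance bounds $cI$ and $CI$ in (W2). When $rG\le n/2$, the whole matrix $\Pi_1[X_1\cdots X_G]$ has singular values of order $\sqrt n$ whp, which gives these bounds.
\end{proof}

\section{The limiting distribution of $T\chi$}

\subsection{Which constraints matter}

The \emph{constraints} at a step $1\le s\le S+1$ compare the winner with each other candidate and with $a$. Their \emph{slacks} are $T_s-Y_{h,s}$ and $|T_s-a|$. If none is reversed at $\gamma$ and $\|\gamma\|\le1$, then $y+(U_0-H)\gamma\in E_A$, because step $0$ has a diverging margin.

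\begin{lem}
\label{lem:slack}
Let $p(K,M)$ be the limit superior of the probability that a constraint with slack above $M/\rho$ is reversed at some $\|\gamma\|\le K/\lambda_*$. Then $p(K,M)\to0$ as $M\to\infty$ for each $K$, and $p(K,0)\to0$ as $K\to0$. For fixed $M$, whp no comparison with $a$ has slack below $M/\rho$.
\end{lem}

\begin{proof}
Use the filtration with $\epsilon=0$. For $s<N^+$ and $t>0$ we claim
\begin{equation}
\label{eq:count}
\EE\bigl[\#\{\text{constraints at step $s$ with slack}\le t/\rho\};\ \cG_{s+1}\bigr]\le Cte^t/N .
\end{equation}
Given $\cF_s$, the losing candidates are fresh groups conditioned on an event of probability at least $c$. By \eqref{eq:beta} and \eqref{eq:dens}, the number within $t/\rho$ of $T_s$ is binomial with mean at most $CaN(t/\rho)e^{at/\rho}$. Lemma~\ref{lem:law}(a) gives the same bound for the chance that $T_s\le\ell$ is within $t/\rho$ of $a$. This proves \eqref{eq:count}. For fixed $t$, the latter event requires $|s-N|=o(N)$ on $\cG_{s+1}$, which proves the last assertion.

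By \eqref{eq:slice} and (W1), a constraint with slack $t/\rho$ is reversed somewhere in the ball with conditional probability at most $Ce^{-ct^2/K^2}$. Summing over constraints and using \eqref{eq:count},
\[
p(K,M)\le C\int_M^\infty te^t\,\frac{t}{K^2}\,e^{-ct^2/K^2}dt .
\]
Both limits follow.
\end{proof}

\begin{lem}
\label{lem:poisson}
Suppose $a^2N=o(\sqrt n)$, and fix $M$. The slacks, multiplied by $\rho$ and restricted to $[0,M]$, converge in law to a Poisson process of unit rate. Whp the groups involved in these constraints are distinct members of $A$.
\end{lem}

\begin{proof}
By \eqref{eq:count}, the steps outside a block contribute a point with probability $O(t_1+1-t_2)+o(1)$. So we work in a block, with $\epsilon=M/\rho$, and let $t_1\downarrow0$ and $t_2\uparrow1$ at the end. We count ties only when $\cG_s$ holds and $a\le T_s\le\ell$, which whp omits none. Call a step \emph{clean} if all its candidates are hidden when it begins.

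\emph{Ties are isolated.} As in \eqref{eq:count}, given $\cF_{s-1}$ and the winner, the number of hidden groups that tie is binomial with mean $O(1/N)$. If exactly one candidate has been revealed, it ties only when a hidden score falls within $\epsilon$ above its own. By Lemma~\ref{lem:law}(a) this also has probability $O(1/N)$.

Hence $O_P(1)$ clean steps have a tie, and whp none has two. By \eqref{eq:soon} a tied group enters within $o(N)$ steps, and whp no further tie occurs up to and including its entry. This proves the assertion about distinct members. It also shows that the clean steps form $O_P(1)$ runs and omit $o_P(N)$ steps.

\emph{The bound in Lemma~\ref{lem:law}(a) is attained on average.} At a clean step, transform each score $Y$ to $\psi(Y)-\psi(T_{s-1})$. The transformed points have intensity $w_s\le1+o(1)$ on $[0,\infty)$. By Lemma~\ref{lem:law}(b) with $x=0$ and $v=2$, the expected number of negative points is
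\[
Q_s(T_{s-1})\le2\{Q_s(T_{s-1})-Q_s(T_{s-1}+2\tau)\}+o(1)\le CaN\tau+o(1)=o(1).
\]
The smallest point $V_s=\psi(T_s)-\psi(T_{s-1})$ therefore satisfies
\[
\PP(V_s>v\mid\cF_{s-1})=\exp\Bigl(-\int_0^vw_s\Bigr)+o(1)
\]
for bounded $v\ge0$. Fix $K>1$ and put $\Lambda_s=\int_0^K|1-w_s|$. For fixed $L\ge K+1$, integration gives
\begin{equation}
\label{eq:balance}
\EE[V_s^+\wedge L\mid\cF_{s-1}]\ge1-e^{-L}+e^{-K-1}\Lambda_s-o(1).
\end{equation}

On the other hand, $\sum(V_s-1)$ telescopes on each run. By Lemma~\ref{lem:path} its sum over clean steps is $o_P(N)$. Also $V_s^-\le CaN(T_s-T_{s-1})^+$. Since $Q_s(T_{s-1})<1$, the bound \eqref{eq:up} applies with $x_s^+=0$, and gives $\sum V_s^-=o_P(N)$. Hence $\sum(V_s^+\wedge L-1)\le o_P(N)$.

The terms of this sum are bounded, so the same holds for their conditional expectations. Comparing with \eqref{eq:balance} and letting $L\to\infty$ gives $\sum\Lambda_s=o_P(N)$.

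\emph{The rate of ties.} Put $b_s=Gf(\psi^{-1}(s))$. When $0\le V_s\le K-1$, a score gap of $t/\rho$ is a transformed gap of $(1+o(1))tb_s/\rho$, which has order $1/N$. The two smallest points have joint density
\[
(1+o(1))\,w_s(v)w_s(v')\exp\Bigl(-\int_0^{v'}w_s\Bigr),\qquad 0\le v<v'\le K.
\]
Integrate this over the relevant strip, and use the binomial bound when $V_s\notin[0,K-1]$. For $0<t\le M$, the conditional probability of a slack below $t/\rho$ at a clean step is
\[
tb_s/\rho+N^{-1}\{O(e^{-K})+O_K(\Lambda_s)+o(1)\}.
\]
Now $\int_0^Nb_s\,ds=\rho$ and $b_s\le CaN$. Summing and letting $K\to\infty$, the conditional probabilities total $tm_n+o_P(1)$, where $m_n=\sum_{s\in\cB}b_s/\rho=1-O(t_1+1-t_2)+o(1)$.

We use the following theorem of \citet{Fr}. If the conditional probabilities of adapted events have sum tending to $m$ and maximum tending to $0$, in probability, then the number that occur converges to Poisson$(m)$. Along subsequences where $m_n$ converges, it applies to the scaled slacks in any finite union of intervals. Poisson limits for these counts imply convergence of the point process \citep[Chapter~16]{Ka}.
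\end{proof}

\subsection{Consistency and limiting power}

\begin{thm}
\label{thm:limit}
Suppose Assumption~\ref{as} holds.
\begin{enumerate}
\item[(a)] If $\lambda/\lambda_*\to\infty$, then $T\chi\to0$ in probability.
\item[(b)] If $\lambda/\lambda_*\to\kappa\in(0,\infty)$ and $a^2N=o(\sqrt n)$, then
\[
T\chi\ \Rightarrow\ \frac{1-e^{-\kappa\mathcal E_2}}{e^{\kappa\mathcal E_1}-e^{-\kappa\mathcal E_2}},
\]
where $\mathcal E_1,\mathcal E_2$ are independent standard exponentials. The power at level $\alpha$ tends to
\begin{equation}
\label{eq:power}
\int_0^1\Bigl(\frac{\alpha}{1-(1-\alpha)t^\kappa}\Bigr)^{1/\kappa}dt .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
The conditional law of $H$ gives $\|H\|^2=O_P(N/n)$ and $H^Ty=O_P(1)$. Since
\[
\tilde Py=(U_0-H)(I+H^TH)^{-1}(U_0-H)^Ty,
\]
we get $T/\lambda\to1$ in probability. Also $u=(U_0-H)\hat\theta$, with $\|\hat\theta\|\le1$ and $\hat\theta-\theta=o_P(1)$.

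For (a), choose $K_n\to\infty$ with $K_n/\lambda=o(\min\{1,1/\lambda_*\})$. By Lemma~\ref{lem:slack}, whp $M_A$ contains $[T-K_n/\lambda,T]$. As the hazard rate of $\chi_r$ has order $\lambda$ there,
\[
T\chi\le\frac{\bar F(T)}{\bar F(T-K_n/\lambda)-\bar F(T)}\le\frac1{e^{cK_n}-1}\to0 .
\]

For (b), write $t=T+w/\lambda_*$, so that $\gamma=\hat\theta w/\lambda_*$. The hypotheses give $N\gg n^{1/4}$ and $a/N=o(1/\lambda_*)$. By Proposition~\ref{prop:width}, $M_A$ lies in $\{|w|\le K\}$ with probability close to one when $K$ is large. By Lemma~\ref{lem:slack} we may then, for large $M$, discard all constraints except those between two groups with slack $\Delta\le M/\rho$.

Expanding \eqref{eq:slice}, such a constraint between a winner $g$ and a runner-up $h$ reads
\[
\rho\Delta\ge w\xi+o_P(1),\qquad \xi=\sqrt\pi\,e_1^T(W_{g,s}-W_{h,s})\theta,
\]
uniformly in $|w|\le K$. By Lemma~\ref{lem:poisson} and (W2), the pairs $(\rho\Delta,\xi)$ converge to a unit Poisson process on $[0,M]$ with independent $N(0,2\pi)$ marks. These marks have $\EE\xi^+=\EE\xi^-=1$. So, as $M\to\infty$, the crossing points $\rho\Delta/\xi$ form a unit Poisson process on $\mathbb R$.

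Up to a set of vanishing length, the rescaled $M_A$ is therefore an interval whose endpoints converge in law to $-\mathcal E_1$ and $\mathcal E_2$. Since $f(T+w/\lambda_*)/f(T)\to e^{-\kappa w}$ locally uniformly,
\[
T\chi\Rightarrow\int_0^{\mathcal E_2}e^{-\kappa w}dw\Big/\int_{-\mathcal E_1}^{\mathcal E_2}e^{-\kappa w}dw .
\]
This is the stated law. Conditioning on the uniform variable $e^{-\mathcal E_2}$ gives \eqref{eq:power}.
\end{proof}

\section{A conservative test}
\label{sec:cons}

Theorem~\ref{thm:exact} might suggest that conditioning on the order destroys the information about the signal. That is not the case in general. A null mean that imitates the signal must have large components along the selected noise groups. The event $E_A$ does not fix their signs, and we can use this to rule such a mean out.

For each design and output $A$, take a finite family of affine maps $\Phi$ with $|\det\Phi|\ge1$, and positive weights $w_\Phi$ summing to one. Let $\varphi_\nu$ be the $N(\nu,I)$ density. We reject if, for every $\nu$ with $\tilde P\nu=0$, some map satisfies
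\begin{equation}
\label{eq:test}
\Phi y\in E_A\quad\text{and}\quad\varphi_\nu(y)\le\alpha w_\Phi\,\varphi_\nu(\Phi y).
\end{equation}
Bounding the probability of a set by mapping it to likelier points is an old device, familiar from the Peierls argument in statistical physics.

We now choose the family. If $A$ does not begin with $0$, we do not reject. Otherwise the $2r$ translations by $\pm U_0e_i$ get weight $1/(4r)$ each, and the following linear maps share the remaining weight equally.

Put $L=\lceil\ell^7N^2/n\rceil$, and write $y_s=U_{g_s,s}^Ty$ for $1\le s\le S$. Choose a residue class modulo $L$ and mark the steps in it. The marked steps, taken singly, and the runs of unmarked steps cut $\{1,\dots,S\}$ into $m$ consecutive segments. On segment $i$, multiply each $y_s$ by $c_i=2+(m-i)/m$. Then apply any signed permutation to each marked $y_s$, and any common sign to each run. Leave $U_0^Ty$ and $\Pi_{S+1}y$ unchanged. There are at most $L(2^rr!)^S$ such maps, and they depend on the data only through $X$ and $A$.

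\begin{thm}
\label{thm:cons}
For every design in general position, every possible output $A$ and every $\nu\in\mathbb R^n$ with $\tilde P\nu=0$, this test satisfies $\PP_\nu(\text{reject}\mid E_A)\le\alpha$. Under Assumption~\ref{as}, its power tends to one if
\[
\lambda\ge(\log n)^{11}(1+N/\sqrt n)^3 .
\]
\end{thm}

\begin{proof}
By \eqref{eq:test} and a change of variables,
\[
\PP_\nu(\text{reject},E_A)\le\alpha\sum_\Phi w_\Phi\int1_{E_A}(\Phi y)\varphi_\nu(\Phi y)\,dy\le\alpha\,\PP_\nu(E_A).
\]

\emph{Whp every map keeps the observed $y$ in $E_A$.} The translations affect only step $0$, which has a diverging margin. Let $y'=\Phi y$ for one of the linear maps, and put $\eta_L=\ell^3\sqrt{L/n}$. Consider a step $j$ in segment $i$, where the winner now scores $c_iT_j$. Let $h$ be another candidate, entering in segment $i'\ge i$. If $h\notin A$, set $i'=m+1$ and $c_{m+1}=1$.

If $i'=i$, the columns of $U_{h,j}$ lie in the span of that run. The new score of $h$ is then $c_iY_{h,j}<c_iT_j$.

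If $i'>i$, let $j'$ be the first step of segment $i'$, or $S+1$ if $i'=m+1$. The matrix $\Pi_{j'}U_{h,j}$ has norm at most one and columns in the span of $U_{h,j'}$. Hence
\[
\|U_{h,j}^Ty'\|\le\|U_{h,j}^T(\Pi_j-\Pi_{j'})y'\|+\|U_{h,j'}^Ty'\| .
\]
By \eqref{eq:orth}, each of the $i'-i$ segments meeting $[j,j')$ contributes at most $3\eta_L$ to the first term. The second term equals $c_{i'}Y_{h,j'}$, and \eqref{eq:drift} gives $Y_{h,j'}\le T_j+(i'-i)\eta_L$. So the new score of $h$ is at most $c_{i'}T_j+6(i'-i)\eta_L$.

The winner scores at least $c_{i'}T_j+(i'-i)a/m$. Since $m\le CN/L$, we have $m\eta_L\le C\ell^{-1/2}\to0$, and the winner is unchanged.

The winning scores have increased and the scores at step $S+1$ are the same, so the stopping time is preserved. At step $0$ the score of group $0$ is unchanged. That of group $h$ changes by at most $\|U_{h,1}^T(y'-y)\|\le4\ell=o(\lambda)$. Thus $y'\in E_A$.

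\emph{No null mean survives.} If the test does not reject, some $\nu$ with $\tilde P\nu=0$ satisfies, for every $\Phi$,
\begin{equation}
\label{eq:accept}
\nu^T(\Phi y-y)\le\tfrac12(\|\Phi y\|^2-\|y\|^2)+\log\frac1{\alpha w_\Phi}.
\end{equation}
The translations give $\|U_0^T(\nu-y)\|\le C$, so $\|U_0^T\nu\|\ge\lambda/2$ whp.

For the linear maps the right side of \eqref{eq:accept} is at most $CN\ell^2$. Write $\nu_s=U_{g_s,s}^T\nu$, and choose the signs and permutations to maximize the left side. Because $c_i\ge2$, each run contributes a nonnegative amount. Each marked step contributes at least $\|\nu_s\|_\infty\|y_s\|_\infty\ge a\|\nu_s\|/r$. Summing over the $L$ residue classes gives $\sum_s\|\nu_s\|\le CLN\ell^2$.

The null hypothesis says $U_0^T\nu=H^T\nu$. By (W1), whp $\|U_{g_s,s}^TH\|\le\ell/\sqrt n$ for all $s\le S$. Therefore
\[
\lambda/2\le\|H^T\nu\|\le CLN\ell^3/\sqrt n\le C\ell^{10}(1+N/\sqrt n)^3,
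\]
which contradicts the assumption on $\lambda$ for large $n$.
\end{proof}

\section{Consequences for AIC and BIC}

\begin{cor}
\label{cor:aic}
Let $k>0$ and $b>0$ be fixed, let $\lambda=b\sqrt n$, and let $G\to\infty$ with $rG\le n/2$.
\begin{enumerate}
\item[(a)] If $G=o(\sqrt n)$, then $T\chi\to0$ in probability.
\item[(b)] If $G/\sqrt n\to\infty$, then $T\chi$ and every other exact $p$-value converge in law to $U[0,1]$.
\item[(c)] If $G\le n^{2/3}/\log^4n$, the test of Section~\ref{sec:cons} has power tending to one.
\end{enumerate}
\end{cor}

\begin{proof}
Here $N\asymp G$ and $\lambda_*\asymp G^2/\sqrt n$. Parts (a) and (c) follow from Theorems~\ref{thm:limit} and~\ref{thm:cons}. When $N\le n^{9/10}$, part (b) follows from Theorem~\ref{thm:exact}. Otherwise take the larger penalty for which $\psi(a)=n^{3/4}$. The original rule stops no earlier than this one, so the second half of Theorem~\ref{thm:exact} applies.
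\end{proof}

A heavier penalty postpones the failure. For BIC with groups of size one, $N\asymp G/\sqrt{n\log n}$. Take $\lambda=b\sqrt n$ and $\sqrt{n\log n}\ll G\le n^{7/5}$. Then $T\chi\to0$ if $G\ll n(\log n)^{1/4}$, by Theorem~\ref{thm:limit}. Every exact $p$-value is asymptotically uniform if $G\gg n\log n$, by Theorem~\ref{thm:exact}.

Three limits of these results should be noted. We have not found the limiting law in Corollary~\ref{cor:aic} when $G\asymp\sqrt n$. The conservative test uses exponentially many maps, so it is an existence result, and we do not claim that the exponent $2/3$ is optimal. Finally, our results concern conditioning on the ordered list. They do not determine the power of tests that condition only on the selected set, as those of \citet{SDT} do.

\end{document}
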